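# How close can a $p$-cone come to being self-dual?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p\neq2$ and $n\ge2$, no inner product makes the $p$-cone in $\mathbb R^{n+1}$ self-dual. In this paper, we determine how close an inner product of condition number at most $\kappa$ can come. For $1<p<\infty$, $p\ne2$ and $n\ge3$, the least distance between the cone and its dual, measured in the new inner product, has order $\min\{1,(n^{2+|1-2/p|}/\kappa)^{1/4}\}$. For $n=2$, it has order $\kappa^{-1/2}$. The constants depend only on $p$. Next, for the same $p$ and fixed $n$, we find the distance from the $p$-cone to the cones that are exactly self-dual under such an inner product. Its order is $\kappa^{-3/4}$ if $n\ge3$ and $\kappa^{-1}$ if $n=2$. For fixed $n\ge 2$, the $1$-cone and the $\infty$-cone have the same rates as the case $n=2$.

## 1 Introduction

In this work, we prove matching lower and upper bounds on the failure of self-duality of the $p$-cones
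$$\mathcal L_p=\mathcal L_p^{n+1}=\{(t,x)\in\mathbb R\times\mathbb R^n\mid t\ge\|x\|_p\}.$$
Ito and Lourenço [5] showed that, for $p\neq2$ and $n\ge2$, these cones are not self-dual under any inner product. We ask by what margin.

Let $A$ be a symmetric positive definite matrix. The *defect* $\eta(\mathcal K,A)$ of a cone $\mathcal K$ is the distance between $\mathcal K$ and its dual, where both the dual and the distance are taken with respect to $\langle X,AY\rangle$. Equivalently, it is the least $\eta\ge0$ such that neither $\mathcal K$ nor its dual contains two vectors at an angle larger than $\pi/2+\arcsin\eta$. For $\kappa\ge1$, put
$$\Delta_{p,n}(\kappa)=\inf\{\eta(\mathcal L_p^{n+1},A)\mid \operatorname{cond}(A)\le\kappa\}.$$
Our first result (Theorem 13) is that, for $1<p<\infty$ and $p\neq2$,
$$\Delta_{p,n}(\kappa)\asymp\min\Big\{1,\Big(\frac{n^{2+|1-2/p|}}{\kappa}\Big)^{1/4}\Big\}\quad(n\ge3),\qquad \Delta_{p,2}(\kappa)\asymp\kappa^{-1/2},\tag{1}$$
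with constants depending only on $p$. So, for $n\geq3$, a small defect $\eta$ requires a condition number of order $n^{2+|1-2/p|}\eta^{-4}$, and this order suffices.

The second result allows the cone to move. Let $D_{p,n}(\kappa)$ be the infimum of the Euclidean distances from $\mathcal L_p^{n+1}$ to the cones that are self-dual under some $A$ with $\operatorname{cond}(A)\le\kappa$. For the same $p$, Theorem 14 gives
$$D_{p,n}(\kappa)\asymp\kappa^{-3/4}\quad(n\ge3),\qquad D_{p,2}(\kappa)\asymp\kappa^{-1},\tag{2}$$
with constants depending on $p$ and $n$. Proposition 15 treats $p=1,\infty$ in each fixed dimension.

The earlier results on this question are qualitative. Gowda and Trott [4] computed the automorphisms of $\mathcal L_1$ and $\mathcal L_\infty$. Miao, Lin and Chen [8] ruled out self-duality under diagonal inner products. The proof in [5] compares the smoothness of the boundaries of $\mathcal L_p$ and its dual. Lindstrom, Lourenço and Pong [7] later gave another proof based on error bound exponents.

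Closest to our setting is the work of Németh [9], who studies how to achieve the one-sided inclusion $\mathcal K\subseteq\mathcal K^*$ with least condition number. That inclusion can be achieved for every pointed cone. Our problem is to control the cone and its dual at the same time.

That $\Delta_{p,n}(\kappa)$ tends to zero is to be expected from a principle going back to Benzécri [2]: magnifying a cone near a smooth, positively curved boundary point turns it into the second order cone in the limit. The main work is in the lower bounds, which must hold for every inner product and, in (1), uniformly in the dimension.

The idea of the proof is as follows. First, we show that an inner product with small defect is, up to constants, a magnification at some depth $h$ below a boundary point $(1,\xi)$. If some $|\xi_i|^p$ is not much larger than $h$, the magnified cone still has flat points that its dual cannot match. This step is a quantitative form of the arguments in [5, 7].

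Otherwise the magnified cone is close to the second order cone, and the flat points are too far away to be seen. A different obstruction then takes over, namely the cubic term of the boundary. Its trace-free part is the Fubini–Pick form of affine differential geometry [10]. Along a complex line contained in the limiting quadric, this term produces a coefficient that no positive definite matrix can cancel. For $n=2$ there are no such lines, which explains the different exponents.

Section 2 fixes the notation. Section 3 studies the magnified cones and the two obstructions. Section 4 contains the main results.

## 2 Preliminaries

All cones are closed and convex. A cone is *proper* if it is pointed and has nonempty interior. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathcal K^*$ for the Euclidean dual, and $\operatorname{cond}(T)=\|T\|\|T^{-1}\|$. A cone is *acute* if $\mathcal K\subseteq\mathcal K^*$. If $o$ is an interior point of a proper cone $\mathcal K$, its *order unit norm* is
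$$\|X\|_o=\inf\{\lambda>0\mid\lambda o\pm X\in\mathcal K\}.$$

The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may change from line to line. They depend only on $p$ and on parameters such as $M$ or $\delta$ in the statement being proved. They do not depend on $n$ unless we say so.

### 2.1 On approximate self-duality

For cones $\mathcal K,\mathcal C$, let
$$\operatorname{ex}(\mathcal K,\mathcal C)=\sup\{\operatorname{dist}(X,\mathcal C)\mid X\in\mathcal K,\ \|X\|\le1\},\qquad d(\mathcal K,\mathcal C)=\max\{\operatorname{ex}(\mathcal K,\mathcal C),\operatorname{ex}(\mathcal C,\mathcal K)\}.$$
Then $d$ is a metric bounded by $1$, and it is the distance meant in Section 1. Moreau's decomposition gives
$$\operatorname{ex}(\mathcal K,\mathcal C)=\sup\{-\langle X,Y\rangle\mid X\in\mathcal K,\ Y\in\mathcal C^*,\ \|X\|,\|Y\|\le1\}=\operatorname{ex}(\mathcal C^*,\mathcal K^*).\tag{3}$$
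In particular, $d(\mathcal K^*,\mathcal C^*)=d(\mathcal K,\mathcal C)$, which is a theorem of Walkup and Wets [11].

If $A=T^{\mathsf T}T$ with $T$ invertible, then
$$\eta(\mathcal K,A)=d\big(T\mathcal K,(T\mathcal K)^*\big),\qquad\operatorname{cond}(A)=\operatorname{cond}(T)^2 .$$

**Proposition 1.** *Let $\mathcal K,\mathcal C$ be proper cones.*

1. *For invertible $T$, we have $d(T\mathcal K,T\mathcal C)\le\operatorname{cond}(T)\,d(\mathcal K,\mathcal C)$.*
2. *If $d(\mathcal K,\mathcal C)\le\eta\le1/2$, then every $X\in\partial\mathcal K$ is within $2\eta\|X\|$ of $\partial\mathcal C$.*
3. *We have $\Delta_{p,n}(\kappa)\le2\sqrt\kappa\,D_{p,n}(\kappa)$.*

*Proof.* Item 1 follows from $\operatorname{dist}(TX,T\mathcal C)\le\|T\|\operatorname{dist}(X,\mathcal C)$ and $\|X\|\le\|T^{-1}\|\|TX\|$.

For item 2, let $\|X\|=1$. If $X\notin\operatorname{int}\mathcal C$, project it onto $\mathcal C$. Otherwise, take a unit vector $Y\in\mathcal K^*$ orthogonal to $X$, and $Y'\in\mathcal C^*$ with $\|Y-Y'\|\le\eta$. The hyperplane orthogonal to $Y'$ misses $\operatorname{int}\mathcal C$, and its distance from $X$ is at most $\eta/(1-\eta)$.

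For item 3, if $T\mathcal C=(T\mathcal C)^*$, then $d(T\mathcal L_p,(T\mathcal L_p)^*)\le2d(T\mathcal L_p,T\mathcal C)$. Now use item 1. ∎

The next fact is a form of the extension theorem of Barker and Foran [1].

**Proposition 2.** *Suppose that $\mathcal C_-\subseteq\mathcal C_+$ and that $\mathcal C_-$ and $\mathcal C_+^*$ are acute. Then there is a cone $\mathcal C=\mathcal C^*$ with $\mathcal C_-\subseteq\mathcal C\subseteq\mathcal C_+$.*

*Proof.* Any two vectors of $\mathcal C_-\cup\mathcal C_+^*$ have nonnegative inner product. By Zorn's lemma, this set lies in a maximal set $\mathcal C$ with the same property. Maximality gives $\mathcal C=\mathcal C^*$, and then $\mathcal C\supseteq\mathcal C_+^*$ gives $\mathcal C\subseteq\mathcal C_+$. ∎

### 2.2 $p$-cones

Throughout, $1/p+1/q=1$, so that $\mathcal L_p^*=\mathcal L_q$. Replacing $A$ by $A^{-1}$ shows that $\Delta_{p,n}=\Delta_{q,n}$ and $D_{p,n}=D_{q,n}$. We write $e_0=(1,0)\in\mathbb R\times\mathbb R^n$. We also write $r^{[\alpha]}=\operatorname{sign}(r)|r|^\alpha$, applied entrywise to vectors.

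Let $2<p<\infty$ and $\beta(r,w)=|r+w|^p-|r|^p-p\,r^{[p-1]}w$. We will use the standard estimates
$$\beta(r,w)\asymp|r|^{p-2}w^2+|w|^p\asymp\big((r+w)^{[p/2]}-r^{[p/2]}\big)^2.\tag{4}$$
They follow by compactness. Indeed, the three functions are homogeneous of degree $p$, are positive for $w\ne0$, and vanish to order exactly two at $w=0$ when $r\neq0$.

For $\|\xi\|_p=\|\zeta\|_p=1$, let $\rho(\xi,\zeta)=\|\xi^{[p/2]}-\zeta^{[p/2]}\|$. This is the Euclidean distance between the images under the Mazur map. Summing (4) over the coordinates gives
$$1-\langle\xi^{[p-1]},\zeta\rangle\asymp\rho(\xi,\zeta)^2.\tag{5}$$

## 3 Magnified cones, flat points and the cubic term

In Sections 3.1 and 3.2, we assume $2<p<\infty$.

### 3.1 Adapted maps

Fix $\xi\ge0$ with $\|\xi\|_p=1$, and fix $0<h\le1$. To $X=(t,x)$ we associate
$$w=x-t\xi,\qquad z=\frac{t-\langle\xi^{[p-1]},x\rangle}{h},\qquad \nu(X)=|t|+|z|+N(w),$$
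where
$$N(w)=N_2(w)+N_p(w),\qquad N_2(w)=\Big(\frac1h\sum_i\xi_i^{p-2}w_i^2\Big)^{1/2},\qquad N_p(w)=h^{-1/p}\|w\|_p .$$
Note that $N(h\xi)\le2\sqrt h$. The point $o=o_{\xi,h}=(1,(1-h)\xi)$ has $t=z=1$ and $w=-h\xi$. Moreover,
$$o-he_0\in\mathcal L_p,\qquad 2e_0-o\in\mathcal L_p.\tag{6}$$

**Lemma 3.** *There is $h_0\in(0,1]$, depending only on $p$, such that the following hold for $h\le h_0$.*

1. *On $\mathcal L_p$, we have $0\le hz\le2t$ and $N(w)\le C(t+\sqrt{tz})$.*
2. *For all $X$, we have $\|X\|_o\asymp\nu(X)$.*

*Proof.* The bounds on $z$ follow from Hölder's inequality. A point with $t=1$ belongs to $\mathcal L_p$ if and only if $g(w)\ge0$, where
$$g(w)=\frac{1-\|\xi+w\|_p^p}{h}=pz-\frac1h\sum_i\beta(\xi_i,w_i).\tag{7}$$
By (4), the subtracted term is comparable to $N_2(w)^2+N_p(w)^p$. So $g(w)\ge0$ implies $N(w)\le C(1+\sqrt z)$, and item 1 follows by homogeneity.

In particular, $\nu\le C(t+z)$ on $\mathcal L_p$. Hence, if $o\pm X\in\mathcal L_p$, then $2\nu(X)\le\nu(o+X)+\nu(o-X)\le C$.

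Conversely, suppose that $h_0$ and $\nu(X)$ are below a small constant. Then the points $o\pm X$ have $t,z\in[1/2,3/2]$ and small $N(w)$. After dividing by $t$, (7) shows that they belong to $\mathcal L_p$. ∎

**Definition 4.** An invertible matrix $T$ is *$M$-adapted to $(\xi,h)$* if $h\le h_0$ and
$$M^{-1}\nu(X)\le\|TX\|\le M\nu(X)\quad\text{for all }X.$$

**Lemma 5.** *Suppose that $T\mathcal L_p$ has an interior point whose order unit norm is within a factor $M'$ of the Euclidean norm. Then, after multiplying $T$ by a positive scalar and changing the signs of some of its last $n$ columns, $T$ is $M$-adapted to some $(\xi,h)$. Here $M$ depends only on $p$ and $M'$.*

*Proof.* After these operations, which preserve $T\mathcal L_p$ and $\operatorname{cond}(T)$, the interior point is $To_{\xi,h}$ with $\xi\geq0$ and $0<h\le1$. If $h>h_0$, then by (6) the order unit norms of $o_{\xi,h}$ and $o_{\xi,h_0}$ are within a factor $2/h_0$ of each other. So we may replace $h$ by $h_0$. Now apply Lemma 3. ∎

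For a general self-dual cone, such as the nonnegative orthant, the best $M'$ grows with the dimension. The next proposition shows that this does not happen for nearly self-dual $p$-cones. Its first step is the optimality condition for antipodal pairs used by Iusem and Seeger [6].

**Proposition 6.** *Let $\mathcal K=T\mathcal L_p$ and suppose that $d(\mathcal K,\mathcal K^*)\le1/3$. Then the hypothesis of Lemma 5 holds with $M'$ depending only on $p$.*

*Proof.* Choose unit vectors $X_1,X_2\in\mathcal K$ minimizing $\gamma=\langle X_1,X_2\rangle$. By (3), $\gamma\ge-1/3$. A unit boundary vector of $\mathcal K$ is orthogonal to a unit vector of $\mathcal K^*$, which is within $1/3$ of $\mathcal K$. Hence $\gamma\le1/2$.

Differentiating $\langle X_1+\sigma X,X_2\rangle/\|X_1+\sigma X\|$ at $\sigma=0^+$ for $X\in\mathcal K$, and doing the same with the indices exchanged, we obtain
$$Y_1:=X_1-\gamma X_2\in\mathcal K^*,\qquad Y_2:=X_2-\gamma X_1\in\mathcal K^*.$$
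These vectors have norm at most $1$. They satisfy $\langle Y_1,X_2\rangle=\langle Y_2,X_1\rangle=0$ and $\langle Y_j,X_j\rangle\ge3/4$.

The boundary rays of $\mathcal K$ and $\mathcal K^*$ are generated by
$$X(\zeta)=T(1,\zeta),\qquad Y(\zeta)=T^{-\mathsf T}(1,-\zeta^{[p-1]}),\qquad\|\zeta\|_p=1.$$
By (5), $\langle Y(\zeta'),X(\zeta)\rangle\asymp\rho(\zeta',\zeta)^2$. The orthogonality relations therefore give $\zeta^1\neq\zeta^2$ such that $X_1,Y_2,X_2,Y_1$ are positive multiples of $X(\zeta^1),Y(\zeta^1),X(\zeta^2),Y(\zeta^2)$, respectively.

Ptolemy's inequality in Euclidean space gives
$$\rho(\zeta',\zeta)\rho(\zeta^1,\zeta^2)\le\rho(\zeta',\zeta^1)\rho(\zeta^2,\zeta)+\rho(\zeta',\zeta^2)\rho(\zeta^1,\zeta).$$
Squaring, we obtain, for $X=X(\zeta)$ and $Y=Y(\zeta')$,
$$\langle Y,X\rangle\le C\sum_{j=1}^2\frac{\langle Y,X_j\rangle\langle Y_j,X\rangle}{\langle Y_j,X_j\rangle}.$$
Both sides are bilinear in $(X,Y)$, so this holds for all $X\in\mathcal K$ and $Y\in\mathcal K^*$.

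Let $o'=X_1+X_2$. Given a unit vector $Y\in\mathcal K^*$, take for $X$ its projection onto $\mathcal K$. The last inequality yields $2/3\le C\langle Y,o'\rangle$. So $\mathcal K$ contains a ball of radius $c$ around $o'$, that is, $\|X\|_{o'}\le C\|X\|$ for all $X$.

Conversely, if $o'\pm X\in\mathcal K$, then (3) gives
$$\|o'\|^2-\|X\|^2=\langle o'+X,o'-X\rangle\ge-\tfrac13(\|o'\|^2+\|X\|^2).$$
Thus $\|X\|\le\sqrt2\|o'\|\le3$. ∎

### 3.2 Flat points

We first show that, away from one ray, a magnified cone has inner tangent balls of uniform size.

**Lemma 7.** *Let $T$ be $M$-adapted to $(\xi,h)$ and let $\mathcal K=T\mathcal L_p$. There is a ray $\mathcal R$ with the following property. For each $\delta>0$ there is $r\in(0,1]$, depending only on $p,M,\delta$, such that every $Y\in\partial\mathcal K$ with $\|Y\|\le2$ and $\operatorname{dist}(Y,\mathcal R)\ge\delta$ belongs to a closed ball of radius $r$ contained in $\mathcal K$.*

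*Proof.* Let $b=(0,-h\xi)$ and let $\mathcal R$ be generated by $Tb$. Write $Y=TX$, so that $\nu(X)\le2M$. The vector $X-zb$ has associated quantities $t$, $w+hz\xi$ and $0$. By Lemma 3,
$$\nu(X-zb)\le t+N(w)+2\sqrt h\,z\le C(t+\sqrt{tz})\le C\sqrt t .$$
Hence $\operatorname{dist}(Y,\mathcal R)\ge\delta$ forces $t\ge t_0$, where $t_0>0$ depends only on $p,M,\delta$.

On $\{t>0\}$, the cone $\mathcal L_p$ is given by $\Gamma\ge0$, where $\Gamma(X)=t\,g(w/t)$. This function is concave, positively homogeneous and $C^2$. By Hölder's inequality,
$$|g''(w)[w',w']|=\frac{p(p-1)}h\sum_i|\xi_i+w_i|^{p-2}w_i'^2\le C\big(1+N(w)^{p-2}\big)N(w')^2.$$
We also have $\Gamma''(X)[X',X']=t^{-1}g''(w/t)[w'-t'w/t,\,w'-t'w/t]$. So the Hessian of $\Gamma\circ T^{-1}$ has norm at most some constant $C'$ on the ball of radius $t_0/(2M)$ around $Y$.

Concavity and homogeneity give $\Gamma'(X)[o]\ge\Gamma(o)\ge1$. Since $\|To\|\le4M$, the gradient of $\Gamma\circ T^{-1}$ at $Y$ has norm at least $1/(4M)$. Let $m$ be its direction.

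If $\|y-rm\|\le r$, then $\|y\|\le 2r$ and $\langle y,m\rangle\ge\|y\|^2/(2r)$. For a small enough constant $r$, Taylor's formula then gives
$$\Gamma(T^{-1}(Y+y))\ge\Big(\frac1{8Mr}-\frac{C'}2\Big)\|y\|^2\ge0 .\qquad∎$$

**Proposition 8.** *Let $T_1$ be $M$-adapted to $(\xi,h)$, and let $T_2$ be $M$-adapted to some pair. Suppose that there are $\zeta^1,\zeta^2$ of $p$-norm one, each with a zero coordinate, such that*
$$\rho(\zeta^j,\xi)\le M\sqrt h\quad(j=1,2),\qquad\rho(\zeta^1,\zeta^2)\ge\sqrt h/M.$$
*Then $d\big(T_1\mathcal L_p,(T_2\mathcal L_p)^*\big)\ge c$, where $c>0$ depends only on $p$ and $M$.*

*Proof.* Put $\mathcal K_j=T_j\mathcal L_p$ and $\eta=d(\mathcal K_1,\mathcal K_2^*)$. We may assume that $\eta$ is below any given constant. Let $i_j$ be the index of a zero coordinate of $\zeta^j$, and note that $\xi_{i_j}^p\le M^2h$. Define
$$X_j=T_1(1,\zeta^j),\qquad V_j=T_1(0,h^{1/p}e_{i_j}),\qquad \tilde Y_j=h^{-1}T_1^{-\mathsf T}\big(1,-(\zeta^j)^{[p-1]}\big),\qquad o_1=T_1o .$$
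The unit vector $Y_j=\tilde Y_j/\|\tilde Y_j\|$ lies on $\partial\mathcal K_1^*$ and is orthogonal to $X_j$ and $V_j$. We need three facts.

(a) *We have $\|X_j\|\asymp1$, $\|V_j\|\le C$ and $\operatorname{dist}(V_j,\mathbb RX_j)\ge c$.* Indeed, $(1,\zeta^j)$ has $t=1$ and, by (5) and Lemma 3, bounded $z$ and $N(w)$. The vector $(0,h^{1/p}e_{i_j})$ has
$$t=0,\qquad |z|=(\xi_{i_j}^p/h)^{1-1/p},\qquad N(w)=1+(\xi_{i_j}^p/h)^{1/2-1/p}.$$
So $\|V_j\|\le C$, and $M\|V_j-\lambda X_j\|\ge\max\{|\lambda|,1-C|\lambda|\}$ for all real $\lambda$.

(b) *We have $\|Y_1-Y_2\|\ge c$.* By (5), $\langle\tilde Y_1,o_1\rangle\le C$ and $\langle\tilde Y_1,X_2\rangle\ge c$. As $\mathcal K_1$ contains a ball of radius $c$ around $o_1$, the first bound gives $\|\tilde Y_1\|\le C$. Therefore $\langle Y_1-Y_2,X_2\rangle=\langle Y_1,X_2\rangle\ge c$.

(c) *For $0<\sigma\le1$, we have $X_j\pm\sigma V_j+\sigma^po_1\in\mathcal K_1$.* This follows from (6) and
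$$\|\zeta^j\pm\sigma h^{1/p}e_{i_j}\|_p=(1+\sigma^ph)^{1/p}\le1+\sigma^ph.$$

By (b), one of the $Y_j$ is at distance at least $c$ from the ray $\mathcal R$ that Lemma 7 associates with $\mathcal K_2$. We fix this $j$ and drop the index. Since $d(\mathcal K_1^*,\mathcal K_2)=\eta$, Proposition 1 gives $Y'\in\partial\mathcal K_2$ with $\|Y'-Y\|\le2\eta$. By Lemma 7, $\mathcal K_2$ contains a ball of radius $r\geq c$ centered at $Y'+rm$, where $\|m\|=1$.

Let $Z=X\pm\sigma V+\sigma^po_1$. Then $\langle Z,Y'\rangle\le C(\sigma^p+\eta)$. By (c) and (3), the inner product of $Z$ with every point of that ball is at least $-C\eta$. Minimizing over the ball, we get
$$r\big(\|Z\|-\langle Z,m\rangle\big)\le C(\sigma^p+\eta).$$
Consequently,
$$\operatorname{dist}(Z,\mathbb Rm)^2=\|Z\|^2-\langle Z,m\rangle^2\le C(\sigma^p+\eta).$$

Using both signs, we see that $X$ and $\sigma V$ are each within $C\sqrt{\sigma^p+\eta}$ of the line $\mathbb Rm$. So the parallelogram they span has area at most $C\sqrt{\sigma^p+\eta}$. By (a), its area is at least $c\sigma$. Since $p>2$, taking for $\sigma$ a small constant gives $\eta\ge c$. ∎

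### 3.3 The cubic term

Now let $1<p<\infty$. Fix a unit vector $a\in\mathbb R^n$ with positive entries, and fix $h>0$. Put
$$\theta_i=\sqrt h/a_i,\qquad\theta=\max_i\theta_i,\qquad P(u)=\sum_i\frac{\theta_i}{\theta}u_i^3 .$$
We assume $\theta\le1$, and we note that $nh\le\theta^2$.

Every $x\in\mathbb R^n$ can be written uniquely as $x_i=a_i^{2/p}(s+v_i/a_i)$ with $s\in\mathbb R$ and $v\in a^\perp$. If $\xi=a^{[2/p]}$, then $s=\langle\xi^{[p-1]},x\rangle$. On the Euclidean space $E=\mathbb R\times a^\perp\times\mathbb R$, we use the coordinates
$$S_p(t,x)=(\tau,u,z)=\Big(\frac{t+s}2,\ \sqrt{\frac{p-1}h}\,v,\ \frac{t-s}h\Big).$$
We put $\mathcal C_p=S_p\mathcal L_p$ and $e_z=(0,0,1)$, and we define
$$J(\tau,u,z)=(z,-u,\tau),\qquad Q(\tau,u,z)=2\tau z-\|u\|^2 .$$
The cone $\mathcal C_q$ is built from the same $a$ and $h$.

**Lemma 9.**

1. *We have $\mathcal C_p^*=J\mathcal C_q$.*
2. *There is $c_1\in(0,1]$ such that, in the region $\theta\|u\|\le c_1$, $\theta^2|z|\le c_1$, the point $(1,u,z)$ lies in $\mathcal C_p$ if and only if $\Phi_p(u,z)\ge0$, with equality exactly on the boundary. Here $\Phi_p$ is continuous and*
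$$\Phi_p(u,z)=z-\tfrac12\|u\|^2-\lambda_p\theta P(u)+O\big(\theta^2(z^2+\|u\|^4)\big),\qquad\lambda_p=\frac{p-2}{6\sqrt{p-1}}.\tag{8}$$
3. *If $p>2$, then $\|S_pX\|\asymp\nu(X)$, where $\nu$ is defined by $\xi=a^{[2/p]}$ and $h$.*

*Proof.* For item 1, decompose $(t,x)$ using $p$ and $(t',x')$ using $q$. Since $(p-1)(q-1)=1$,
$$tt'-\langle x,x'\rangle=tt'-ss'-\langle v,v'\rangle=h\,\langle S_p(t,x),JS_q(t',x')\rangle .$$
The claim follows because $\mathcal L_q$ is invariant under $x'\mapsto-x'$.

For item 2, let $\Phi_p=(t^p-\|x\|_p^p)/(ph)$. When $\tau=1$, we have $t=1+hz/2$ and $s=1-hz/2$, and
$$\|x\|_p^p=\sum_ia_i^2\Big|s+\frac{\theta_iu_i}{\sqrt{p-1}}\Big|^p .$$
For small $c_1$, both $t$ and the numbers inside the absolute values lie in $[1/2,3/2]$. Using $a_i^2\theta_i^2=h$ and $u\perp a$, Taylor's formula gives
$$\|x\|_p^p=s^p+ph\Big(\tfrac12s^{p-2}\|u\|^2+\lambda_ps^{p-3}\theta P(u)+O(\theta^2\|u\|^4)\Big).$$
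Also, $t^p-s^p=phz+O(h^3|z|^3)$ and $s=1+O(h|z|)$. Since $h\le\theta^2$, all the errors are of the form in (8).

For item 3, a direct computation gives
$$N_2(x-s\xi)=\frac{\|u\|}{\sqrt{p-1}},\qquad N_p(x-s\xi)^p\le\sum_i\theta_i^{p-2}|u_i|^p\le\|u\|^p.$$
It remains to note that $x-s\xi=w+hz\xi$, that $N(h\xi)\le2$ and that $\tau=t-hz/2$. ∎

We extend polynomials to complex arguments in the usual way. In particular, $\|u\|^2$ extends to the bilinear square $u\cdot u$.

**Lemma 10.** *If $n\ge3$, there are orthonormal $f_1,f_2\in a^\perp$ with $|P(f_1+\mathrm if_2)|\ge1/2$.*

*Proof.* We may assume that $a_1$ is the smallest entry of $a$, so that $P(u)=\sum_j(a_1/a_j)u_j^3$. Let $(\alpha_1,\alpha_2,\alpha_3)$ be the positive unit multiple of $(a_1,a_2,a_3)$. Let $r=(\alpha_2^2+\alpha_3^2)^{1/2}$, so that $r^2\ge2/3$. The vectors
$$f_1=r^{-1}(0,\alpha_3,-\alpha_2,0,\dots,0),\qquad f_2=r^{-1}(r^2,-\alpha_1\alpha_2,-\alpha_1\alpha_3,0,\dots,0)$$
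are orthonormal and orthogonal to $a$. Expanding the cubes, we obtain
$$\operatorname{Im}P(f_1+\mathrm if_2)=-r^3-\frac{\alpha_1^2(3-\alpha_1^2)}{r}\le-(2/3)^{3/2}<-\frac12 .\qquad∎$$

**Proposition 11.** *Let $2<p<\infty$ and $n\ge3$. There are $\theta_0\in(0,1]$ and $c>0$, depending only on $p$ and $M$, with the following property. If $T$ is $M$-adapted to $(a^{[2/p]},h)$ and $\theta\le\theta_0$, then*
$$\eta:=d\big(T\mathcal L_p,(T\mathcal L_p)^*\big)\ge c\,\theta .$$

*Proof.* We may assume $\eta\le\theta$, and we decrease $\theta_0$ whenever needed. Let $R=TS_p^{-1}$ and $G=JR^{\mathsf T}R$. By Lemma 9, the maps $R$ and $R^{-1}$ have norm at most $C$, and $(T\mathcal L_p)^*=R^{-\mathsf T}J\mathcal C_q$. Applying $JR^{\mathsf T}$ and Proposition 1, we get
$$d(G\mathcal C_p,\mathcal C_q)\le C\eta.\tag{9}$$
Let $\ell(X)$ be the $\tau$-coordinate of $GX$. Positive definiteness enters through the inequality
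$$\ell(e_z)=\|Re_z\|^2\ge c.\tag{10}$$

Let $U$ be the plane spanned by the vectors of Lemma 10, and let $W=\mathbb R\times U\times\mathbb R$. On the four-dimensional space $W$, define a quadratic form and a cubic form by
$$F(X)=Q(GX),\qquad H(X)=2\lambda_q\,P(u\text{-coordinate of }GX).$$
The coefficients of $\ell$, $F$ and $H$ in an orthonormal basis of $W$ are bounded by $C$.

*Step 1: an approximate identity on the boundary.* Put $X_0(u)=(1,u,\tfrac12u\cdot u)$. By (10), there is a constant $r_0$ such that $\ell(X_0(u))\ge2$ on the annulus
$$\Omega=\{u\in U\mid r_0\le\|u\|\le2r_0\}.$$
For $u\in\Omega$, (8) and the intermediate value theorem give a point of $\partial\mathcal C_p$ of the form
$$X(u)=X_0(u)+\big(\lambda_p\theta P(u)+O(\theta^2)\big)e_z .\tag{11}$$

By (9) and Proposition 1, $GX(u)$ is within $C\eta$ of a point $(\tau',u',z')\in\partial\mathcal C_q$. This point is bounded and has $\tau'\ge1$. Applying (8) for $q$ to $(1,u'/\tau',z'/\tau')$ and multiplying by $2\tau'^3$, we obtain
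$$\tau'Q(\tau',u',z')=2\lambda_q\theta P(u')+O(\theta^2).$$
The polynomials $\tau Q$ and $P$ are Lipschitz on bounded sets, uniformly in $n$. Hence
$$\ell(X(u))\,F(X(u))=\theta H(X(u))+O(\theta^2+\eta),\qquad u\in\Omega.\tag{12}$$

*Step 2: passing to the quadric.* By (11) and (12), $F(X_0(u))=O(\theta)$ on $\Omega$. A quadratic form on $W$ that vanishes on $X_0(\Omega)$ is a multiple of $Q$. By equivalence of norms on the space of quadratic forms on $W$ modulo $Q$, there is therefore $\mu$ with
$$F=\mu Q+O(\theta)\quad\text{coefficientwise on }W.$$
The space $GW$ contains a unit vector with $\tau+z=0$, and $Q=-1$ at that vector. Thus $F$ has norm at least $c$, and so $|\mu|\ge c$.

The derivative of $Q$ at $X_0(u)$ in the direction $e_z$ equals $2$. So (11) gives
$$F(X(u))=F(X_0(u))+2\mu\lambda_p\theta P(u)+O(\theta^2).$$
Substituting into (12), we find that the polynomial
$$\Pi(u)=\ell(X_0(u))\big[F(X_0(u))+2\mu\lambda_p\theta P(u)\big]-\theta H(X_0(u))$$
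is $O(\theta^2+\eta)$ on $\Omega$. It has two variables and degree at most six. Hence all its coefficients are $O(\theta^2+\eta)$.

*Step 3: restricting to complex lines.* Let $\omega=f_1+\mathrm if_2$, so that $\omega\cdot\omega=0$ and $\omega\cdot\bar\omega=2$. For $y\in\{0,\bar\omega\}$, the point
$$X_0(y+\sigma\omega)=(1,\ y+\sigma\omega,\ \sigma\,y\cdot\omega)$$
is an affine function of $\sigma\in\mathbb C$. Therefore, the terms $\ell F$ and $\theta H$ in $\Pi(y+\sigma\omega)$ have degree at most three in $\sigma$. The coefficient of $\sigma^4$ in $\Pi(y+\sigma\omega)$ is
$$2\mu\lambda_p\theta\,P(\omega)\,\ell(0,\omega,y\cdot\omega).$$
Subtracting the values for the two choices of $y$ yields
$$4\,|\mu\lambda_p|\,\theta\,|P(\omega)|\,\ell(e_z)\le C(\theta^2+\eta).$$
By (10), Lemma 10 and $\lambda_p\ne0$, the left-hand side is at least $c\theta$. For small $\theta_0$, this gives $\eta\ge c\theta$. ∎

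## 4 Main results

The examples come from magnifying the cone at the point where all coordinates are equal.

**Lemma 12.** *Let $1<p<\infty$, $n\ge2$ and $0<\theta\le1$. Take $a=n^{-1/2}(1,\dots,1)$ and $h=\theta^2/n$. Let $k=1$ if $n\ge3$, and $k=2$ if $n=2$. Then*
$$\operatorname{cond}(S_p)^2\le C\,n^{2+|1-2/p|}\,\theta^{-4},\tag{13}$$
*and, with $\varepsilon=C\theta^k$, every point of $\mathcal C_p$ or $\mathcal C_q$ satisfies*
$$\tau,z\ge0,\qquad\|u\|^2\le2\tau z+\varepsilon(\tau^2+z^2).\tag{14}$$

*Proof.* Here $x=n^{1/2-1/p}(sa+v)$. So $(t,x)\mapsto(t,s,v)$ has condition number $n^{|1/2-1/p|}$. The map $(t,s,v)\mapsto(\tau,u,z)$ has condition number $O(1/h)$. This proves (13).

It suffices to prove (14) for $\mathcal C_p$. Hölder's inequality gives $|s|\le t$, that is, $\tau,z\ge0$. By homogeneity and continuity, we may assume $\tau=1$. We may also assume $\|u\|^2>2z$.

Suppose first that $\theta\|u\|\le c_2$, where $c_2\le c_1$ is a small constant. Then (8) applies and gives
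$$\|u\|^2-2z\le C\big(\theta\|u\|^3+\theta^2\|u\|^4\big).$$
If $n=2$, the cubic term is absent, because $P$ vanishes on $a^\perp$. For small $c_2$, the right-hand side is at most $\|u\|^2/2$, so $\|u\|^2\le4z$. Substituting this back gives $\|u\|^2-2z\le C\theta^k(1+z^2)$.

If $\theta\|u\|>c_2$, let $\mu=c_2/(\theta\|u\|)$. Since $(1,0,0)\in\mathcal C_p$, convexity gives $(1,\mu u,\mu z)\in\mathcal C_p$. The first case shows that $\mu^2\|u\|^2\le4\mu z$. Hence $\|u\|\le4\theta z/c_2$, and (14) follows. ∎

We can now prove the main result.

**Theorem 13.** *Let $1<p<\infty$ and $p\ne2$. For all $\kappa\ge1$,*
$$\Delta_{p,n}(\kappa)\asymp\min\Big\{1,\Big(\frac{n^{2+|1-2/p|}}{\kappa}\Big)^{1/4}\Big\}\quad\text{if }n\ge3,\qquad\Delta_{p,2}(\kappa)\asymp\kappa^{-1/2},$$
*with constants depending only on $p$.*

*Proof.* Both sides are unchanged when $p$ is replaced by $q$, so we assume $p>2$. The proof has three parts.

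**I. The upper bounds.** We use the data of Lemma 12. The cone $\Lambda=\{Q\ge0,\ \tau,z\ge0\}$ is a second order cone, with $\Lambda^*=\Lambda=J\Lambda$.

If $X=(\tau,u,z)$ satisfies (14), then $(\tau+\varepsilon z,u,z+\varepsilon\tau)$ belongs to $\Lambda$ and is within $\varepsilon\|X\|$ of $X$. Since $\mathcal C_p^*=J\mathcal C_q$, both $\operatorname{ex}(\mathcal C_p,\Lambda)$ and $\operatorname{ex}(\mathcal C_p^*,\Lambda)$ are at most $\varepsilon$. By (3), $d(\mathcal C_p,\Lambda)\le\varepsilon$. Therefore
$$\eta(\mathcal L_p,S_p^{\mathsf T}S_p)=d(\mathcal C_p,\mathcal C_p^*)\le2\varepsilon\le C\theta^k .$$
Choose $\theta$ so that the right-hand side of (13) equals $\kappa$. If this would require $\theta>1$, use the trivial bound $\Delta_{p,n}\le1$ instead.

**II. The lower bound for $n\ge3$.** Let $A=T^{\mathsf T}T$ with $\operatorname{cond}(A)\le\kappa$, and let $\eta=\eta(\mathcal L_p,A)$. We may assume $\eta\le1/3$. By Proposition 6 and Lemma 5, we may also assume that $T$ is $M$-adapted to some $(\xi,h)$, with $M$ depending only on $p$. Let $a=\xi^{[p/2]}$, and let $\theta_0$ be as in Proposition 11.

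*II.a.* Suppose that $a_i\le\sqrt h/\theta_0$ for some $i$. The sphere $\{b\in\mathbb R^n\mid\|b\|=1,\ b_i=0\}$ contains a point $b^1$ within $2a_i$ of $a$. Since $n\ge3$, this sphere is connected, so it also contains a point $b^2$ at distance $\sqrt h$ from $b^1$.

Apply Proposition 8 with $T_1=T_2=T$, with $\zeta^j=(b^j)^{[2/p]}$, and with a larger constant $M$. It gives $\eta\ge c$.

*II.b.* Otherwise, $a$ has positive entries and $\theta<\theta_0$. Proposition 11 gives $\theta\le C\eta$.

Since $\nu(e_0)\ge1/h$, we have $\|T\|\ge c/h$. Since $\nu(1,\xi)=1$ and $\xi_i^p\ge h/\theta^2$ for all $i$, we also have
$$\|T^{-1}\|\ge c\|\xi\|\ge c\sqrt n\,(h/\theta^2)^{1/p}.$$
Recalling that $\theta^2/h\ge n$, we conclude that
$$\sqrt\kappa\ge\operatorname{cond}(T)\ge c\,\sqrt n\;\theta^{-2}\,(\theta^2/h)^{1-1/p}\ge c\,n^{3/2-1/p}\,\theta^{-2}.$$
Therefore $\eta\ge c\,\theta\ge c\,(n^{3-2/p}/\kappa)^{1/4}$, as required.

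**III. The lower bound for $n=2$.** Apply $A^{1/2}$ to the cones $A^{1/2}\mathcal L_p$ and $A^{-1/2}\mathcal L_p^*$. By Proposition 1,
$$\delta:=d(A\mathcal L_p,\mathcal L_p^*)\le\sqrt\kappa\;\eta(\mathcal L_p,A).$$
So it suffices to show $\delta\ge c$, and we may assume $\delta\le1/4$.

On $\mathcal L_p^3$ and $\mathcal L_q^3$, we have $t\ge\|X\|/2$. Hence $t\ge\|X\|/8$ on $A\mathcal L_p$ and on its dual. It follows that $e_0$ is interior to $A\mathcal L_p$, with order unit norm within a factor $8$ of the Euclidean norm. The same is true for $\mathcal L_p$ itself.

By Lemma 5 and its proof, $\mathcal L_p=T_1\mathcal L_p$ and $A\mathcal L_p=T_2\mathcal L_p$, where $T_1,T_2$ are $M$-adapted, $M$ depends only on $p$, and $T_1$ is adapted to a pair with $h=h_0$. After enlarging $M$, Proposition 8 applies with $\zeta^1=(1,0)$ and $\zeta^2=(-1,0)$. It gives $\delta=d(\mathcal L_p,(A\mathcal L_p)^*)\ge c$. ∎

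The same coordinates also produce cones that are exactly self-dual.

**Theorem 14.** *Let $1<p<\infty$ and $p\ne2$. For all $\kappa\ge1$,*
$$D_{p,n}(\kappa)\asymp\kappa^{-3/4}\quad\text{if }n\ge3,\qquad D_{p,2}(\kappa)\asymp\kappa^{-1},$$
*with constants depending only on $p$ and $n$.*

*Proof.* In this proof, constants may depend on $n$. The lower bounds follow from Theorem 13 and item 3 of Proposition 1.

For the upper bounds, we may assume that $\kappa$ is large. In Lemma 12, choose $\theta\asymp\kappa^{-1/4}$ so that $\operatorname{cond}(S_p)^2\le\kappa$. For large $\kappa$, we have $\varepsilon\le1/3$. Define the shear
$$\Sigma(\tau,u,z)=(\tau,u,z+3\varepsilon\tau).$$

We claim that $\Sigma\mathcal C_p$ and $\Sigma\mathcal C_q$ are acute. By homogeneity and continuity, it suffices to consider points $(1,u,z)$ and $(1,u',z')$ satisfying (14), and to show that
$$\|u\|\|u'\|\le1+(z+3\varepsilon)(z'+3\varepsilon)=1+zz'+3\varepsilon(z+z')+9\varepsilon^2.\tag{15}$$
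By (14), $\|u\|^2\le2(z+\varepsilon)(1+\varepsilon z)$, and similarly for $u'$. So $\|u\|\|u'\|\le2\sqrt{\alpha\alpha'}$, where
$$\alpha=(z+\varepsilon)(z'+\varepsilon),\qquad\alpha'=(1+\varepsilon z)(1+\varepsilon z').$$
If $zz'\le8$, then (15) follows from
$$2\sqrt{\alpha\alpha'}\le\alpha+\alpha'=1+zz'+2\varepsilon(z+z')+\varepsilon^2(1+zz').$$
If $zz'>8$, it follows from
$$2\sqrt{\alpha\alpha'}\le\tfrac12\alpha+2\alpha'=2+(\tfrac12+2\varepsilon^2)zz'+\tfrac52\varepsilon(z+z')+\tfrac12\varepsilon^2 .$$
This proves the claim.

Let $\xi=a^{[2/p]}$. We have $S_p^{-1}e_z=\tfrac h2(1,-\xi)\in\mathcal L_p$, and $\tau\ge0$ on $\mathcal C_p$. Hence
$$\Sigma\mathcal C_p\subseteq\mathcal C_p\subseteq\Sigma^{-1}\mathcal C_p.$$
Moreover, $(\Sigma^{-1}\mathcal C_p)^*=\Sigma^{\mathsf T}J\mathcal C_q=J\Sigma\mathcal C_q$ is acute. By Proposition 2, there is a cone $\mathcal C=\mathcal C^*$ with $\Sigma\mathcal C_p\subseteq\mathcal C\subseteq\Sigma^{-1}\mathcal C_p$.

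The cone $\mathcal K=S_p^{-1}\mathcal C$ is self-dual under $A=S_p^{\mathsf T}S_p$. The map $B=S_p^{-1}\Sigma S_p$ satisfies $B\mathcal L_p\subseteq\mathcal K$ and $B\mathcal K\subseteq\mathcal L_p$, and it is given by
$$B(t,x)=(t,x)+\tfrac34\,\varepsilon h\,(t+s)\,(1,-\xi).$$
Therefore
$$d(\mathcal L_p,\mathcal K)\le\|B-I\|\le C\varepsilon h\le C\theta^{k+2}\le C\kappa^{-(k+2)/4}.\qquad∎$$

Finally, we consider the polyhedral $p$-cones. Here we do not determine the dependence on the dimension.

**Proposition 15.** *Let $p\in\{1,\infty\}$ and $n\ge2$. For all $\kappa\geq1$, we have $\Delta_{p,n}(\kappa)\asymp\kappa^{-1/2}$ and $D_{p,n}(\kappa)\asymp\kappa^{-1}$, with constants depending only on $n$.*

*Proof.* By duality and item 3 of Proposition 1, it suffices to prove $D_{\infty,n}(\kappa)\le C/\kappa$ and $\Delta_{1,n}(\kappa)\ge c/\sqrt\kappa$.

For the first bound, let $\lambda\ge1$ and use the coordinates $y_0=t$ and $y_i=\lambda(t-x_i)/2$. This change of coordinates has condition number $O(\lambda)$. It turns $\mathcal L_\infty$ into the acute cone $\mathcal C_-=\{0\le y_i\le\lambda y_0\}$.

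Let $\mathcal C_+=\{-y_0/\lambda\le y_i\le\lambda y_0\}$. Its dual is generated by the vectors $e_i+e_0/\lambda$ and $\lambda e_0-e_i$, and so it is acute. Proposition 2 gives a self-dual cone between $\mathcal C_-$ and $\mathcal C_+$. In the original coordinates, it lies between $\mathcal L_\infty$ and $\{-t\le x_i\le(1+2\lambda^{-2})t\}$. Taking $\lambda^2\asymp\kappa$ proves the first bound.

For the second bound, as in part III above, it suffices to show that $d(A\mathcal L_1,\mathcal L_\infty)$ is bounded away from zero over all positive definite $A$. Suppose instead that $A_j\mathcal L_1\to\mathcal L_\infty$. Along a subsequence, the $2n$ unit generators of $A_j\mathcal L_1$ converge. Since $\mathcal L_\infty$ is pointed, their limits generate $\mathcal L_\infty$. For $n\ge3$ this is impossible, because $\mathcal L_\infty$ has $2^n>2n$ extreme rays.

For $n=2$, write the images under $A_j$ of the four generators $(1,\pm e_i)$ as positive multiples of unit vectors. Scale $A_j$ so that the four multipliers sum to one, and pass to a subsequence along which they converge. The four limiting unit vectors span the four extreme rays of $\mathcal L_\infty^3$, so any three of them are linearly independent. The relation
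$$(1,e_1)+(1,-e_1)=(1,e_2)+(1,-e_2)$$
then forces all four limiting multipliers to be positive. Hence $A_j$ converges to a positive definite matrix that maps $\mathcal L_1^3$ onto $\mathcal L_\infty^3$. This contradicts the non-self-duality of $\mathcal L_1^3$, see [1, 5] and also [3]. ∎
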